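# Integer Partitions Govern the Size of Causal Models with Generic Conservation Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized structural causal models describe how the equilibria of a dynamical system respond to interventions, even when these equilibria depend on initial conditions. In this work, we determine how the size of such a model grows with the number of conservation laws. We study systems of $n$ variables that converge under every intervention, to a state determined by the equations of motion and $d$ linear conservation laws, where $d\ge 2$ and $n>2d$. The construction from constants of motion uses $n+\binom{n}{d-1}$ causal constraints for laws in general position. We prove that, for almost every choice of laws, the smallest model on the same variables that is exact for all intervention values has

$$n+\exp\Big(\pi\sqrt{2d/3}+O(d^{1/3})\Big)\log n$$

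constraints. The factor in front of $\log n$ is $p(d)^{1+o(1)}$, where $p(d)$ is the number of integer partitions of $d$. The lower bound holds for all laws in general position, whereas the special conservation laws of a simple reaction network force exponentially many constraints.

## 1 INTRODUCTION

Many processes in physics and chemistry conserve quantities such as mass, charge or momentum. Their equilibria retain information about the initial state. An experimenter who holds some variables fixed erases part of this information, and which part survives depends on the variables that are targeted.

Structural causal models (SCMs) [1] can describe the equilibria of differential equations when initial conditions are forgotten [2]. Blom and Mooij [3] showed that they may fail otherwise, and introduced *generalized structural causal models* (GSCMs), renamed causal constraints models in [4]. A GSCM consists of equations, each with a list of the intervention targets under which it is active. Related formalisms are studied in [5, 6], and graphical reasoning for sets of equations is developed in [7, 8].

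Two constructions of a GSCM are given in [3, 4]. The first always applies and spends one constraint on each of the $2^n$ targets. The second is offered as the parsimonious alternative. It uses the $n$ equations of motion together with the constants of motion of the intervened systems. For $d$ linear conservation laws in general position it needs $\binom{n}{d-1}$ constants of motion, because every target of size $d-1$ spares a different combination of the laws. Is this the true cost of $d$ conservation laws?

In this work, we show that it is far from it. We consider systems for which the second construction succeeds with $d$ linear laws, a class that contains every linear system that converges under all interventions. Our main result is that, for generic laws with $d\geq2$ and $n>2d$, the smallest exact GSCM has $n+p(d)^{1+o(1)}\log n$ constraints. Here $o(1)$ tends to zero as $d\to\infty$, uniformly in $n$. For $n=2d+1$ the minimum is

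$$\exp\big((\pi/\sqrt3+o(1))\sqrt n\big),$$

while both known constructions use $2^{n-O(\log n)}$ constraints. We are not aware of earlier subexponential upper bounds or superpolynomial lower bounds for these systems.

Partitions enter for a geometric reason. A state that must be excluded under one target can be the correct equilibrium under many others. For generic laws, the codimensions of these coincidences form a partition of an integer below $d$. Our upper bound handles all such partitions with one random construction, and our lower bound shows that no constraint does much better on a random partition.

We borrow several ideas. The problem reduces to a rectangle covering problem, as in the study of extended formulations [9, 10]. The subspaces involved form a discriminantal arrangement, whose generic intersections were described in [11, 12]. Random supersets are used in the disjointness protocols of [13, 14], and a logarithmic dependence on $n$ is familiar from superimposed codes [15]. Our lower bound uses a random chain in the manner of [16] and the negative dependence of balls in bins [17].

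### 1.1 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$ and $\mathcal P(I)$ for the power set of $I$, and we abbreviate $I\cup\{u\}$ to $I\cup u$. Logarithms are natural. A family of sets is *hereditary* if it is closed under taking subsets. Put $\gamma=\pi\sqrt{2/3}$. The Hardy–Ramanujan formula [18] gives

$$\log p(\ell)=\gamma\sqrt\ell+O(\log(\ell+2)),\qquad \ell\ge0. \tag{1}$$

Bounding a sum by an integral gives, for $\beta>0$,

$$-\sum_{s\ge1}\log(1-e^{-\beta s})\le-\int_0^\infty\log(1-e^{-\beta x})\,dx=\frac{\pi^2}{6\beta}. \tag{2}$$

#### 1.1.1 Dynamical Systems

A dynamical system $\mathcal D$ is an equation $\dot x=f(x)$ with $f$ locally Lipschitz on a product $\mathcal X\subseteq\mathbb R^n$ of open intervals. A *rest point* is a zero of $f$. The intervention $\mathrm{do}(I,\xi)$ holds $x_I$ at $\xi\in\mathcal X_I$ for all time. The other variables start at their values in the initial state $x^0$ and follow $\dot x_j=f_j(x)$. If the trajectory converges in $\mathcal X$, we denote its limit by $X^*(I,\xi,x^0)$.

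#### 1.1.2 Generalized Structural Causal Models

A *causal constraint* is a pair $(g,A)$, where $g:\mathcal X\times\mathcal X\to\mathbb R$ is measurable and $A\subseteq\mathcal P([n])$. It is *active* under the targets $I\in A$. A GSCM is a finite set of causal constraints. Given $x^0$, its solutions under $\mathrm{do}(I,\xi)$ are the $x\in\mathcal X$ with $x_I=\xi$ and $g(x,x^0)=0$ for all constraints active under $I$. This is the semantics of [3] for deterministic initial conditions.

**Definition 1.** Let $\mathcal D$ converge under all interventions. A GSCM *represents $\mathcal D$ at $x^0$* if, for all $I$ and $\xi$, its unique solution under $\mathrm{do}(I,\xi)$ is $X^*(I,\xi,x^0)$. We write $\kappa(\mathcal D)$ for the least number of constraints in a GSCM that represents $\mathcal D$ at every $x^0$.

The model has the same endogenous variables as the system. The equations $x_I=\xi$ are not counted, so an SCM has $n$ constraints.

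## 2 SYSTEMS WITH CONSERVATION LAWS

In this section we introduce the systems that we study and illustrate how constraints can be saved. We then state our main result.

Let $W$ be a real $d\times n$ matrix of rank $d$ with columns $w_1,\dots,w_n$, and put $V_I=\mathrm{span}\{w_i:i\in I\}$. Suppose that $Wf=0$, so that the rows of $W$ are conservation laws. Under $\mathrm{do}(I,\xi)$ we have $W\dot x=-\sum_{i\in I}w_if_i(x)\in V_I$. Any limit $x$ therefore satisfies $x_I=\xi$ and

$$f_j(x)=0\quad\forall j\notin I,\qquad W(x-x^0)\in V_I. \tag{3}$$

The second condition collects the combinations of the laws that survive the intervention.

**Definition 2.** A system is *governed by $W$* if $Wf=0$ and, for all $I,\xi,x^0$, the intervened system converges in $\mathcal X$ and its limit is the only point with $x_I=\xi$ that satisfies (3).

Lemma 1, which is proved in the supplementary material, gives linear and nonlinear examples for every $W$.

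**Lemma 1.**

(a) *A linear system $\dot x=Mx$ on $\mathbb R^n$ that converges under all interventions from all initial states is governed by any $W$ whose rows form a basis of the left kernel of $M$.*

(b) *Let the columns of $G$ span $\ker W$, and let $\mu(x)=(\mu_1(x_1),\dots,\mu_n(x_n))$ with each $\mu_j$ a smooth increasing bijection of $\mathbb R$. Then $\dot x=-GG^\top\mu(x)$ is governed by $W$.*

**Example 1.** Let $x_j$ be the amount of matter moving at velocity $v_j$, for six distinct velocities. Suppose that the system is governed by conservation of mass and momentum, so that $w_j=(1,v_j)^\top$. An intervention on $x_i$ spares only the momentum in the frame that moves at velocity $v_i$:

$$h_i=\sum_j(v_j-v_i)(x_j-x_j^0)=0.$$

This gives six constraints besides the equations of motion, but four are enough. Label the six variables by the six pairs from $\{1,2,3,4\}$. Let the $k$-th constraint be the product of the three $h_i$ whose label contains $k$, active under $\emptyset$ and under those three targets $\{i\}$.

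The two products that are active under $\{i\}$ share only the factor $h_i$. If two different $h_j$ vanish, then all six do. Hence both products vanish exactly when $h_i=0$, and all four vanish exactly when $W(x-x^0)=0$.

### 2.1 GENERIC CONSERVATION LAWS

For larger $d$, the possible savings depend on how the subspaces $V_I$ intersect.

**Definition 3.** The matrix $W$ is in *general position* if any $d$ of its columns are independent. A *short support* of $z\in\mathbb R^d\setminus\{0\}$ is an inclusion-minimal set $L$ with $z\in V_L$ that has $|L|<d$. We call $W$ *generic* if it is in general position and, for every $z\ne0$,

$$\sum_{L\text{ short support of }z}(d-|L|)\le d-1. \tag{4}$$

**Lemma 2.** *If the entries of $W$ are algebraically independent over $\mathbb Q$, then $W$ is generic. In particular, almost every $W$ is generic.*

This also follows from the known description of generic intersections [11], [12, Theorem 1.15]. We give a short direct proof in the supplementary material.

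### 2.2 THE SIZE OF THE SMALLEST MODEL

**Theorem 1.** *There is an absolute constant $c$ such that the following holds for all $d\ge2$, $n>2d$ and every system $\mathcal D$ governed by a $d\times n$ matrix $W$.*

(a) *If $W$ is in general position, then every GSCM that represents $\mathcal D$ at even one initial state has at least*

$$n+\exp(\gamma\sqrt d-c\,d^{1/3})\log n$$

*constraints.*

(b) *If $W$ is generic, then*

$$\kappa(\mathcal D)\le n+\exp(\gamma\sqrt d+c\,d^{1/3})\log n.$$

*This bound is met by the equations of motion together with polynomial constraints that depend only on $W$.*

By (1), generic laws have $\kappa(\mathcal D)-n=p(d)^{1+o(1)}\log n$. In particular, for such laws a model of size polynomial in $n$ exists precisely when $d=O(\log^2n)$.

**Remark 1.** Part (a) uses exactness for all intervention values at a common initial state. It therefore also applies to random initial states whose distribution has an atom. We do not claim it when the distribution is continuous and each intervention value may have its own exceptional null set of initial states.

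## 3 SEPARATING FAMILIES

In this section we reduce the problem to one about $W$ alone, and we show that affine constraints cannot give any savings for linear systems.

**Definition 4.** A *separating family* for $W$ is a list $A_1,\dots,A_N$ of collections of subsets of $[n]$ of size less than $d$, with the following property. Whenever $|I|<d$ and $z\notin V_I$, some $A_k$ satisfies

$$I\in A_k\quad\text{and}\quad z\notin V_K\ \text{ for all }K\in A_k.$$

We write $\rho(W)$ for the least possible $N$.

Thus $\rho(W)$ is the rectangle covering number of the relation $z\notin V_I$ on targets of size less than $d$. Adding to $A_k$ all subsets of its members preserves the property, so we may take each $A_k$ hereditary.

We will use two simple facts. First, in general position,

$$z\notin V_I\ \Longrightarrow\ z\notin V_K\text{ for some }K\supseteq I\text{ with }|K|=d-1. \tag{5}$$

To see this, extend $I$ to a set of $d$ columns, expand $z$ in this basis, and remove an index outside $I$ whose coefficient is nonzero.

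Second, if $\mathcal D$ is governed by $W$, then for all $x^0$ and $z$ there are $\varepsilon>0$ and a rest point $x^z$ with

$$W(x^z-x^0)=\varepsilon z. \tag{6}$$

Indeed, choose $y$ with $Wy=z$ and let the system run from $x^0+\varepsilon y\in\mathcal X$.

**Proposition 1.** *Let $d\geq 2$ and $n>2d$, and let $\mathcal D$ be governed by $W$ in general position. Then $\kappa(\mathcal D)=n+\rho(W)$, and no smaller GSCM represents $\mathcal D$ at any initial state.*

*Proof.* Take the $n$ constraints $(f_j,\mathcal P([n]\setminus\{j\}))$. For each member $A$ of a smallest separating family, add $(g_A,A)$ with the polynomial

$$g_A(x,x^0)=\prod_{K\in A}\mathrm{dist}\big(W(x-x^0),V_K\big)^2.$$

If $|I|<d$, the active $g_A$ all vanish exactly when $W(x-x^0)\in V_I$. If $|I|\ge d$, no $g_A$ is active and $V_I=\mathbb R^d$. In both cases the active constraints are equivalent to (3).

Conversely, take a GSCM that represents $\mathcal D$ at $x^0$. Taking $\xi=x_I$ in Definition 1 shows that $x$ satisfies the constraints active under $I$ if and only if it satisfies (3). Call a constraint *high* if it is active under some target of size at least $d$, and *low* otherwise. Every rest point satisfies all high constraints.

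Let $|I|<d$ and $z\notin V_I$. Then $x^z$ violates some constraint $(g,A)$ with $I\in A$, and this constraint is low. If $z\in V_K$ for some $K\in A$, then $x^z$ would satisfy (3) for $K$, and hence satisfy $g$. So the activation sets of the low constraints form a separating family, and there are at least $\rho(W)$ of them.

It remains to count the high constraints. Let $|T|>d$ and $x=X^*(T,\xi,x^0)$. If $f_j(x)=0$ for some $j\in T$, then $x$ is also the equilibrium under $\mathrm{do}(T\setminus\{j\},\xi_{T\setminus\{j\}})$, since $V_{T\setminus\{j\}}=\mathbb R^d$. In that case $\xi_j$ is determined by the other coordinates of $\xi$. On a grid with $n+1$ values per coordinate, this happens for at most $|T|(n+1)^{|T|-1}<(n+1)^{|T|}$ points $\xi$. Hence there is a point $x^T$ at which $f$ has support exactly $T$. For $T=\emptyset$, let $x^T$ be a rest point.

For $|I|\ge d$, the point $x^T$ satisfies the constraints active under $I$ if and only if $T\subseteq I$. The points $x^T$ therefore violate pairwise different sets of high constraints. Since $n>2d$, there are $1+\sum_{k>d}\binom nk>2^{n-1}$ such points. So there are at least $n$ high constraints. ∎

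### 3.1 WHAT ABOUT AFFINE CONSTRAINTS?

The construction from constants of motion assigns to each $K$ of size $d-1$ the equation of the hyperplane $V_K$, evaluated at $W(x-x^0)$ and active on $\mathcal P(K)$. By (5), these constraints and the equations of motion represent $\mathcal D$. For linear systems this is optimal among affine models.

**Proposition 2.** *In the setting of Proposition 1, let $\mathcal D$ be a linear system on $\mathbb R^n$. The smallest representing GSCM whose constraints are affine in $x$ has exactly $n+\binom n{d-1}$ constraints.*

*Proof.* By Definition 2, the map $x\mapsto W(x-x^0)$ is an affine bijection from the rest points to $\mathbb R^d$. Distinct sets $K,K'$ of size $d-1$ give distinct hyperplanes, whose union has affine hull $\mathbb R^d$. So an affine constraint that is active under both $K$ and $K'$ holds at every rest point. Each $K$ needs an active constraint that fails at some rest point, and thus needs a low constraint of its own. There are at least $n$ high constraints, as before. ∎

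## 4 A PARSIMONIOUS MODEL

In this section we prove Theorem 1(b). We construct a random activation set that contains a given target and avoids all short supports of a given vector with reasonable probability. The construction is a tree of nested random subsets. Short supports of small codimension are excluded near the leaves, and those of large codimension near the root.

**Lemma 3.** *Let $d\ge2$ and $0<\delta\le1$. There are an integer $h\le1+\log d/\log(1+\delta)$ and a random hereditary family $A$ of subsets of $[n]$ of size less than $d$ with the following property. Let $|I|=d-1$, and let $L_1,\dots,L_t\not\subseteq I$ be such that the numbers $s_i=d-|L_i|$ are positive and sum to at most $d-1$. Then*

$$\mathbb P\big(I\in A,\ L_i\notin A\ \forall i\big)\ \ge\ \tau:=(e^2d)^{-h}\exp\Big(-\gamma\sqrt{(1+\delta)d}\Big).$$

*Proof.* Define integers $1=\sigma_1<\dots<\sigma_{h+1}=d$ by $\sigma_{j+1}=\min\{d,\lceil(1+\delta)\sigma_j\rceil\}$. The bound on $h$ follows from $(1+\delta)^{h-1}\le\sigma_h<d$. An integer $s$ has *class* $j$ if $\sigma_j\le s<\sigma_{j+1}$, and then $s\le(1+\delta)\sigma_j$. Put $\beta=\pi\sqrt{(1+\delta)/(6d)}$ and $\alpha_{h+1}=1$. For $1\le j\le h$, put

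$$\alpha_j=1-e^{-\beta\sigma_j},\qquad r_j=\frac{\alpha_j}{\alpha_{j+1}},\qquad b_j=\frac1d\,r_j^{\,\sigma_{j+1}-d}.$$

*The tree.* The root has level $h+1$ and label $[n]$. A node of level $j+1\geq2$ with label $U$ has a Poisson$(b_j)$ number of children, of level $j$. The label of each child retains each element of $U$ with probability $r_j$. All choices are independent. Let $A$ consist of the sets of size less than $d$ that lie in the label of some node of level 1.

*A distinguished path.* Let $j(i)$ be the class of $s_i$, and fix $u_i\in L_i\setminus I$. Start at the root, with $U_{h+1}=[n]$. Given a node with label $U_{j+1}\supseteq I$, let $\mathcal E_j$ be the event that

- exactly one child has a label containing $I$, and
- no other child has a label containing an $L_i$ with $j(i)\le j$.

On $\mathcal E_j$ we move to that child and call its label $U_j$.

Suppose that $\mathcal E_h,\dots,\mathcal E_1$ all occur and that $u_i\notin U_{j(i)}$ for every $i$. Then $I\in A$. If the label of a node of level 1 contained $L_i$, so would the labels of its ancestors. The events $\mathcal E_h,\dots,\mathcal E_{j(i)}$ would force its ancestor of level $j(i)$ to lie on our path, contradicting $u_i\notin U_{j(i)}$. Hence $L_i\notin A$.

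*The probability of the path.* Condition on the path down to $U_{j+1}$. The children whose labels contain $I$, and the remaining children, form independent Poisson processes. The expected number of the former is

$$a_j=b_jr_j^{d-1}=\frac1d\,r_j^{\,\sigma_{j+1}-1}\le1.$$

If $j(i)\le j$, then $|L_i|>d-\sigma_{j+1}$, so the expected number of children whose labels contain $L_i$ is at most $1/d$. As $t<d$, the event $\mathcal E_j$ has conditional probability at least $a_je^{-a_j}e^{-1}\ge a_je^{-2}$. Given $\mathcal E_j$, the label $U_j$ contains $I$ and retains each other element of $U_{j+1}$ independently with probability $r_j$.

Let $U'_{h+1}=[n],U'_h,\dots,U'_1$ be the Markov chain with these transitions. Multiplying the conditional bounds, the required probability is at least

$$\prod_{j=1}^h(a_je^{-2})\cdot\mathbb P\big(u_i\notin U'_{j(i)}\ \forall i\big).$$

In this chain the elements outside $I$ behave independently, and each lies in $U_j'$ with probability $\alpha_j$. If several $u_i$ coincide, only the condition of the largest class matters. Therefore

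$$\mathbb P\big(u_i\notin U'_{j(i)}\ \forall i\big)\ge\prod_ie^{-\beta\sigma_{j(i)}}\ge e^{-\beta d}.$$

The product of the $a_j$ telescopes, and (2) gives

$$d^h\prod_{j=1}^ha_j=\prod_{j=1}^h\alpha_j^{\,\sigma_{j+1}-\sigma_j}\ge\prod_{s\ge1}\big(1-e^{-\beta s/(1+\delta)}\big)\ge\exp\Big(-\frac{\pi^2(1+\delta)}{6\beta}\Big).$$

Finally, $\beta d+\pi^2(1+\delta)/(6\beta)=\gamma\sqrt{(1+\delta)d}$. ∎

*Proof of Theorem 1(b).* Let $|I|=d-1$ and $z\notin V_I$, and let $L_1,\dots,L_t$ be the short supports of $z$. None lies in $I$, so by (4) Lemma 3 applies. On the event in that lemma, $z\notin V_K$ for all $K\in A$. Otherwise $K$ would contain a short support, which would then belong to $A$.

A list $(I,L_1,\dots,L_t)$ has at most $d$ entries, each of size less than $d$, so there are fewer than $(n+1)^{d^2}$ lists. Take $N=\lceil\tau^{-1}d^2\log(n+1)\rceil$ independent copies of $A$. The probability that the event fails in all copies for some list is less than $(n+1)^{d^2}e^{-\tau N}\le1$. So some choice of copies works for all lists. By (5) and heredity it also handles smaller $I$, and is a separating family.

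For $\delta=d^{-1/6}$ we have $h\log(e^2d)=O(d^{1/6}\log^2d)$, and hence $\log(1/\tau)\le\gamma\sqrt d+O(d^{1/3})$. Proposition 1 completes the proof. ∎

## 5 OPTIMALITY

In this section we prove Theorem 1(a). We first construct vectors that lie in many prescribed subspaces $V_L$. We then show that a hereditary family rarely contains a random target while avoiding the corresponding sets $L$.

**Lemma 4.** *Let $W$ be in general position and $|K|=d-1$. Let $B_0,\dots,B_t$ be disjoint subsets of $K$ and let $u_0,\dots,u_t\notin K$, with repetitions allowed. There is a vector $z\notin V_K$ that lies in $V_{(K\setminus B_i)\cup u_i}$ for every $i$.*

*Proof.* Fix $v\notin V_K$. As $w_{u_i}\notin V_K$, a nonzero multiple of $w_{u_i}$ has the form $v+\sum_{j\in K}c_{ij}w_j$. Put

$$z=v+\sum_i\sum_{j\in B_i}c_{ij}w_j.$$

Then $z\notin V_K$. By disjointness, $z$ differs from that multiple of $w_{u_i}$ by an element of $V_{K\setminus B_i}$. ∎

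### 5.1 AN INEQUALITY FOR HEREDITARY FAMILIES

Let $\Omega$ be a set of size $m+r$ with $r\ge1$, and let $\mathcal H\subseteq\mathcal P(\Omega)$ be hereditary. For an $m$-subset $I$ and $B\subseteq I$, let $\phi_I(B)$ be the fraction of $u\in\Omega\setminus I$ with $(I\setminus B)\cup u\notin\mathcal H$. Let $q_s(I)$ be the average of $\phi_I(B)$ over all $B\subseteq I$ of size $s$. By heredity, $\phi_I(B)$ is nonincreasing in $B$, and so $q_s(I)$ is nonincreasing in $s$. Put $\theta_s=r/(r+s)$.

**Lemma 5.** *For a uniformly random $m$-subset $I$ of $\Omega$,*

$$\mathbb E\Big[\mathbf 1_{\{I\in\mathcal H\}}\prod_{s=1}^m\frac1{1-\theta_sq_s(I)}\Big]\le1.$$

*Proof.* Build a chain $\emptyset=K_m\subset\dots\subset K_0=I$ by adding uniformly random new elements one at a time. Let $\psi(K)$ be the fraction of $u\in\Omega\setminus K$ with $K\cup u\in\mathcal H$. Consider a second process, which chooses uniformly among the elements that keep the set in $\mathcal H$ and stops if there are none. For a chain with $I\in\mathcal H$, its probability in the second process is its probability in the first divided by $\prod_{s=1}^m\psi(K_s)$. Hence

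$$\mathbb E\Big[\mathbf 1_{\{I\in\mathcal H\}}\prod_{s=1}^m\psi(K_s)^{-1}\Big]\le1.$$

Given $I\in\mathcal H$, the set $I\setminus K_s$ is a uniform $s$-subset of $I$, and adding any of its elements to $K_s$ stays in $\mathcal H$. So

$$\mathbb E[\psi(K_s)\mid I]=\frac{s+r(1-q_s(I))}{r+s}=1-\theta_sq_s(I).$$

The function $(y_1,\dots,y_m)\mapsto\prod_s y_s^{-1}$ is convex on the positive orthant, so the claim follows from Jensen's inequality conditionally on $I$. ∎

The product in Lemma 5 is a generating function for partitions. To exploit this, fix $0<\delta\le1$, put $\ell=\lfloor m/(1+\delta)\rfloor$, and perform the following experiment.

1. Choose independently a uniform $m$-subset $I\subseteq\Omega$ and a uniform integer partition $\lambda=(\lambda_1,\dots,\lambda_t)$ of $\ell$.
2. Place each element of $I$ independently in one of the blocks $B_1,\dots,B_t$, choosing $B_i$ with probability $\lambda_i/\ell$.
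3. Choose $u_1,\dots,u_t$ independently and uniformly from $\Omega\setminus I$.

If $\ell=0$, then $t=0$ and the last two steps are omitted.

**Lemma 6.** *For every hereditary $\mathcal H$,*

$$\mathbb P\big(I\in\mathcal H,\ (I\setminus B_i)\cup u_i\notin\mathcal H\ \forall i\big)\le\frac{\exp(m/r+7/\delta^2)}{p(\ell)}.$$

*Proof.* We may assume $\ell\ge1$. Fix $I\in\mathcal H$ and $\lambda$. The conditional probability of the event is $\mathbb E\prod_i\phi_I(B_i)$, and we claim that

$$\mathbb E\prod_i\phi_I(B_i)\le\prod_i\mathbb E\,\phi_I(B_i). \tag{7}$$

This is an instance of negative association [17]. To verify it, take $v\in I$ and fix the block memberships of all other elements. By monotonicity, $\phi_I(B_i)=a_i(1-c_i\mathbf 1_{\{v\in B_i\}})$ with $a_i\ge0$ and $0\le c_i\le1$. Averaging over the block of $v$ gives

$$\Big(\prod_ia_i\Big)\Big(1-\sum_ic_i\lambda_i/\ell\Big)\le\prod_ia_i(1-c_i\lambda_i/\ell).$$

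The right side is the value obtained if $v$ joins each block independently. Making this replacement for one element after another proves (7).

If $\lambda_i=s$, then $|B_i|$ is binomial with mean at least $(1+\delta)s$. The Chernoff bound gives $\mathbb P(|B_i|<s)\le\eta_s:=e^{-\delta^2s/4}$. Given its size, $B_i$ is uniform, so

$$\mathbb E\,\phi_I(B_i)\le\eta_s+(1-\eta_s)q_s(I)\le e^{s/r}y_s,\qquad y_s:=\theta_s\big(\eta_s+(1-\eta_s)q_s(I)\big).$$

Note that $1-y_s\ge(1-\eta_s)(1-\theta_sq_s(I))$. Summing (7) over all partitions $\lambda$ of $\ell$, we obtain at most

$$e^{\ell/r}\sum_\lambda\prod_iy_{\lambda_i}\le e^{m/r}\prod_{s=1}^m\frac1{1-y_s}\le e^{m/r}\prod_{s\ge1}\frac1{1-\eta_s}\prod_{s=1}^m\frac1{1-\theta_sq_s(I)}.$$

By (2), the product over the $\eta_s$ is at most $\exp(2\pi^2/(3\delta^2))\le\exp(7/\delta^2)$. Divide by $p(\ell)$, average over $I$, and apply Lemma 5. ∎

### 5.2 THE LOWER BOUND

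Lemma 6 supplies the partition factor. An entropy argument over one additional element of the target supplies the factor $\log n$.

*Proof of Theorem 1(a).* Let $A_1,\dots,A_N$ be a separating family with hereditary members. Reserve a set $R\subseteq[n]$ of size $\lceil n/4\rceil$. Since $n\ge5$, we have $\log|R|\ge\frac13\log n$. Run the experiment with $\Omega=[n]\setminus R$, $m=d-2$ and $\delta=d^{-1/6}$. Here $r=|\Omega|-m>d/2$, so $m/r\le2$.

For an outcome $\omega$ of the experiment and $a\in R$, define

$$\Gamma_a(\omega)=\big\{k:\ I\cup a\in A_k,\ \ (I\setminus B_i)\cup\{u_i,a\}\notin A_k\text{ for }i=1,\dots,t\big\}.$$

For fixed $\omega$, these sets are pairwise different. To see this, let $a,b\in R$ be distinct. Apply Lemma 4 to $K=I\cup a$, with the additional block $B_0=\{a\}$ and $u_0=b$. We obtain $z\notin V_{I\cup a}$ that lies in $V_{I\cup b}$ and in each $V_{(I\setminus B_i)\cup\{u_i,a\}}$ with $i\geq1$. Definition 4, applied to $I\cup a$ and $z$, gives an index $k\in\Gamma_a(\omega)$ with $I\cup b\notin A_k$. Hence $k\notin\Gamma_b(\omega)$.

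For fixed $k$ and $a$, Lemma 6 applied to $\mathcal H=\{S\subseteq\Omega:S\cup a\in A_k\}$ gives

$$\mathbb P(k\in\Gamma_a)\le\varepsilon:=\min\big\{1,\ \exp(2+7d^{1/3})/p(\ell)\big\}.$$

Now let $a$ be uniform on $R$ and independent of $\omega$, and let $H$ denote Shannon entropy. An indicator with mean at most $\varepsilon$ has entropy at most $\varepsilon\log(e/\varepsilon)$. Therefore

$$\log|R|=H(\Gamma_a\mid\omega)\le H(\Gamma_a)\le\sum_{k=1}^NH(\mathbf 1_{\{k\in\Gamma_a\}})\le N\varepsilon\log(e/\varepsilon).$$

Since $(1-\delta)d-3\le\ell\le d$, we have $\sqrt\ell=\sqrt d+O(d^{1/3})$. By (1), $\log(1/\varepsilon)=\gamma\sqrt d+O(d^{1/3})$. It follows that

$$N\ge\exp\big(\gamma\sqrt d-O(d^{1/3})\big)\log n,$$

and Proposition 1 completes the proof. ∎

## 6 CONCLUSION

We have determined the cost of generic linear conservation laws in an exact causal model of equilibria, up to a lower-order term in the exponent. For the systems of Definition 2 with $n>2d$, the smallest GSCM exceeds the size of an SCM by $p(d)^{1+o(1)}\log n$ constraints. The construction from constants of motion can be exponentially larger, although it is optimal among affine models of linear systems. Nonlinear constraints thus help even when the dynamics is linear.

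Our results count constraints. They do not bound description length, and our polynomials may have large degree. Some assumption on the laws is also necessary: in the supplementary material, the conservation laws of a simple binding network force at least $(3/2)^{d-1}$ constraints. It would be interesting to know which sparse reaction networks admit small models, and what the true order of the $O(d^{1/3})$ term is.

# Supplementary Material

## A Conservation Laws

In this section we prove the two lemmas of Section 2.

### A.1 Proof of Lemma 1

Fix $I$ and put $J=[n]\setminus I$.

(a) The free variables follow $\dot x_J=M_{JJ}x_J+M_{JI}\xi$. A limit exists for every $\xi$, so $\mathrm{im}\,M_{JI}\subseteq\mathrm{im}\,M_{JJ}$. Also $\ker M_{JJ}\cap\mathrm{im}\,M_{JJ}=\{0\}$, since otherwise some trajectory with $\xi=0$ would grow linearly.

Let $y$ be the difference of two points that satisfy (3) and $x_I=\xi$. Then $y_I=0$, $M_{JJ}y_J=0$ and $Wy\in V_I$. Take any vector $c$ with $c_I=0$ and $c_J^\top M_{JJ}=0$. The inclusion of images gives $c^\top M=0$, so $c=W^\top\nu$ for some $\nu$. As $c_I=0$, we have $\nu\perp V_I$, and hence $c^\top y=\nu^\top Wy=0$. Thus $y_J\in\mathrm{im}\,M_{JJ}$, and so $y=0$.

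(b) Put $Q=GG^\top$, and let $G_J$ consist of the rows of $G$ indexed by $J$. Then $WQ=0$ and $\mathrm{im}\,Q_{JI}\subseteq\mathrm{im}\,G_J=\mathrm{im}\,Q_{JJ}$. Choose $\bar\mu$ with $Q_{JJ}\bar\mu=-Q_{JI}\mu_I(\xi)$. The intervened system is

$$\dot x_J=-Q_{JJ}\nabla\Phi(x_J),\qquad\Phi(x_J)=\sum_{j\in J}\int_0^{x_j}(\mu_j(u)-\bar\mu_j)\,du.$$

The function $\Phi$ is strictly convex and coercive. Since $\mathrm{im}\,G=\ker W$, the condition $W(x-x^0)\in V_I$ says that $x_J$ lies in the invariant affine space $x^0_J+\mathrm{im}\,Q_{JJ}$. The zeros of $Q_{JJ}\nabla\Phi$ in this space are the critical points of the restriction of $\Phi$, so there is exactly one. At all other points of the space, $\Phi$ decreases strictly along the flow. LaSalle's principle gives convergence. ∎

### A.2 Proof of Lemma 2

All $d\times d$ minors of $W$ are nonzero, so $W$ is in general position. Let $L_1,\dots,L_t$ be the short supports of $z\neq0$, and write $z=Wy_i$ with $y_i$ supported on $L_i$. By minimality the support of $y_i$ is exactly $L_i$, so the $y_i$ are distinct. Consider the space of relations

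$$\mathcal R=\Big\{(\nu_1,\dots,\nu_t):\ \nu_i\in V_{L_i}^\perp,\ \sum_i\nu_i=0\Big\}.$$

Fix $a\in[d]$ and $j\in[n]$. The derivation $\partial/\partial W_{aj}$ of the field $\mathbb Q(W)$ extends to a derivation $\partial$ of $\mathbb R$, because the characteristic is zero. Applying it entrywise gives

$$\partial z=(y_i)_j\,\mathbf e_a+W\partial y_i,$$

where $\mathbf e_a$ is a standard basis vector and $W\partial y_i\in V_{L_i}$. For $(\nu_i)_i\in\mathcal R$, take the inner product with $\nu_i$ and sum over $i$. This yields $\sum_i(y_i)_j(\nu_i)_a=0$ for all $a$ and $j$. Hence $((y_i)_j\nu_i)_i\in\mathcal R$.

Iterating, $(P(y_i)\nu_i)_i\in\mathcal R$ for every real polynomial $P$. Choosing $P$ equal to one at $y_i$ and zero at the other points gives $\nu_i=0$. The subspaces $V_{L_i}^\perp$ therefore form a direct sum. They have dimensions $d-|L_i|$ and all lie in $z^\perp$, which proves (4).

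The matrices with algebraically dependent entries form a countable union of null sets. ∎

## B A Binding Network

This example shows that Theorem 1(b) does not extend to all conservation laws. Consider the reactions

$$Y_i+Z_i\rightleftharpoons C,\qquad i=1,\dots,m.$$

They conserve $C+\sum_iY_i$ and the differences $Y_i-Z_i$. So $d=m+1$, and in the standard basis $\mathbf e_0,\dots,\mathbf e_m$ the columns of $W$ are

$$w_C=\mathbf e_0,\qquad w_{Y_i}=\mathbf e_0+\mathbf e_i,\qquad w_{Z_i}=-\mathbf e_i.$$

We allow any number of additional zero columns, so that every $n\ge2d-1$ is possible. Lemma 1(b) provides systems governed by this matrix.

**Proposition 3.** *Every system governed by this $W$ has $\kappa(\mathcal D)\ge(3/2)^{d-1}$.*

*Proof.* We use the following result of Kaibel and Weltge [19, proof of Theorem 1]. Call a set of disjoint pairs $(S,T)$ of subsets of $[m]$ *valid* if $|S\cap T'|\ne1$ for all its members $(S,T)$ and $(S',T')$. At least $(3/2)^m$ valid sets are needed to cover all disjoint pairs.

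For $S,T\subseteq[m]$, put

$$I_S=\{Y_i:i\in S\}\cup\{Z_i:i\notin S\},\qquad z_T=\mathbf e_0+\sum_{i\in T}\mathbf e_i.$$

Then $V_{I_S}=\{z:z_0=\sum_{i\in S}z_i\}$, so $z_T\in V_{I_S}$ exactly when $|S\cap T|=1$.

Fix $x^0$ and a GSCM that represents $\mathcal D$. The rest point $x^{z_T}$ from (6) satisfies the constraints active under $I_S$ if and only if $|S\cap T|=1$. To each constraint $(g,A)$, assign the disjoint pairs $(S,T)$ with $I_S\in A$ and $g(x^{z_T},x^0)\ne0$. Each of these sets is valid, and together they cover all disjoint pairs. ∎
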